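\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{A Second-Moment Proof of the Error Bound for\\
Direct Bias-Correction Term Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives an elementary proof of the error bound of \citet{Kato2025} for
direct estimation of the bias-correction term $h_0$ of the average treatment
effect (ATE). The estimator minimizes a penalized empirical Bregman divergence
over a reproducing kernel Hilbert space (RKHS) composed with a link function, so
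its objective need not be convex. We bound the noise by contracting it to a linear
functional and completing a square. The proof is self-contained. It uses no
chaining, peeling, or fixed-point argument, and its only tail bound is Markov's
inequality. For entropy exponent $\gamma$ and regularization parameter $\lambda$,
it gives the squared error $O_P(\lambda+\lambda^{-\gamma/2}/n)$, which contains
the original bound. We also give a short proof of the companion bound for neural
networks.
\end{abstract}

\section{Introduction}
We revisit the convergence rate of a direct estimator of the weights used in ATE
estimation. This rate is one of the inputs needed to prove that a doubly robust
estimator is asymptotically efficient.

\subsection{The bias-correction term and its error bound}
Let $W=(D,X)$ consist of a treatment $D\in\{1,0\}$ and covariates
$X\in\mathcal X$, and let $W_1,\dots,W_n$ be independent copies of $W$. We write
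$P$ and $P_n$ for population and sample means, and $\|u\|_2^2=Pu^2$. The
propensity score is $e_0(x)=\Pr(D=1\mid X=x)$. The following condition is in force
throughout.

\begin{assumption}\label{asm:overlap}
For some $\eta>0$, we have $\eta\le e_0(x)\le1-\eta$ for every $x\in\mathcal X$.
\end{assumption}

The target of estimation is the \emph{bias-correction term}, or Riesz representer,
\[
h_0(D,X)=\frac{D}{e_0(X)}-\frac{1-D}{1-e_0(X)}.
\]
\citet{Kato2025} fits $h_0$ by Bregman divergence minimization, which extends
Riesz regression and least-squares density-ratio estimation. Theorem~4.1 of that
paper bounds the error for RKHS models. Its proof follows \citet{Kanamori2012} and
rests on a weighted maximal inequality from \citet{vandeGeer2000}, which is proved
by chaining with brackets and peeling. Theorem~4.2 treats neural networks by local
Rademacher complexities.

\subsection{Our contributions}
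Our main contribution is a proof of the RKHS bound that needs none of this
machinery. The excess loss is exactly a Bregman divergence minus a noise term with
bounded, centered multipliers. We study both terms in the Hilbert norm
$\|u\|_\lambda^2=\|u\|_2^2+\lambda\|u\|_\F^2$, in three steps.
\begin{enumerate}
\item[(i)] A volume comparison turns the entropy condition into a bound on the
effective dimension.
\item[(ii)] We subtract a multiple of $\|u\|_\lambda^2$ from the noise and take
the supremum over the whole RKHS. Contraction removes the nonlinearity, and the
remaining supremum has a closed form.
\item[(iii)] A variance computation shows that the sample version of
$\|u\|_\lambda^2$ dominates a multiple of $\|u\|_\lambda^2$.
\end{enumerate}
As by-products, we find the exact range of regularization exponents for which the
printed bound holds, and we recover the neural network bound from the same
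decomposition of the loss.

\section{Estimation by Bregman divergence minimization}
For a differentiable convex function $g\colon\R\to\R$, let
$B(s\mid t)=g(s)-g(t)-g'(t)(s-t)$. The loss of \citet[Section~2.1]{Kato2025} is
\[
\ell_h(W)=-g(h(W))+g'(h(W))\,h(W)-g'(h(1,X))+g'(h(0,X)).
\]
Define the multipliers
\[
\xi_1(W)=1-\frac{D}{e_0(X)},\qquad \xi_0(W)=\frac{1-D}{1-e_0(X)}-1.
\]
They satisfy $\E[\xi_d(W)\mid X]=0$ and $|\xi_d|\le1/\eta$. With
$v_h=g'\circ h-g'\circ h_0$, expanding the definitions gives
\begin{align}
\ell_h(W)-\ell_{h_0}(W)
&=B\bigl(h_0(W)\mid h(W)\bigr)+h_0(W)v_h(W)-v_h(1,X)+v_h(0,X)\notag\\
&=B\bigl(h_0(W)\mid h(W)\bigr)-\sum_{d\in\{1,0\}}\xi_d(W)\,v_h(d,X).
\label{eq:identity}
\end{align}
The expectation of \eqref{eq:identity} is the identity that motivates the
estimator. We use it before taking expectations. All the quadratic growth of the
loss then lies in the first term, which we only need to bound from below.

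\section{Estimation error analysis}
This section states the error bounds and compares our argument with earlier ones.

\subsection{Model}
The model is $h_f=\zeta^{-1}\circ f$, where $\zeta\colon\R\to\R$ is an invertible
link function. We abbreviate $\ell_{h_f}$ and $v_{h_f}$ to $\ell_f$ and $v_f$, and
put $f_0=\zeta\circ h_0$. As usual, the RKHS is separable, and all functions and
estimators are measurable.

\begin{assumption}\label{asm:loss}
We have $0<\mu\le g''\le C_g$ on $\R$, and both $\zeta$ and $\zeta^{-1}$ are
$\Lambda$-Lipschitz.
\end{assumption}

With $c_1=\mu/(2\Lambda^2)$ and $L=C_g\Lambda$, this gives the pointwise bounds
\begin{equation}\label{eq:pointwise}
B(h_0\mid h_f)\ge c_1(f-f_0)^2,\qquad |v_f-v_{\tilde f}|\le L\,|f-\tilde f|.
\end{equation}

\subsection{RKHS}
Let $\F$ be an RKHS on $\{1,0\}\times\mathcal X$ with kernel $K$. Let
$\widehat f_n$ minimize $P_n\ell_f+\lambda\|f\|_\F^2$ over $\F$, and put
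$\widehat h_n=\zeta^{-1}\circ\widehat f_n$.

\begin{assumption}\label{asm:rkhs}
We have $\kappa^2=\sup_wK(w,w)<\infty$. There are a norm $I$ on $\F$ and constants
$A>0$ and $0<\gamma<2$ such that, for all $M\ge1$ and $\varepsilon>0$, the set
$\F_M=\{f:I(f)\le M\}$ has $L_2(P)$ bracketing entropy at most
$A(M/\varepsilon)^\gamma$ at radius $\varepsilon$.
\end{assumption}

\begin{theorem}[Error bound for RKHS models]\label{thm:rkhs}
Suppose that Assumptions~\ref{asm:overlap}, \ref{asm:loss}, and~\ref{asm:rkhs}
hold and that $f_0\in\F$. Let $\lambda=\lambda_n\to0$ with
$\lambda^{-1}=O(n^{1-\delta})$ for some $0<\delta<1$. Then
\begin{equation}\label{eq:main}
\|\widehat h_n-h_0\|_2^2=O_P\Bigl(\lambda+\frac{\lambda^{-\gamma/2}}{n}\Bigr).
\end{equation}
In particular,
\begin{enumerate}
\item[(a)] $\|\widehat h_n-h_0\|_2^2=O_P(\lambda^{1/2})$ if
$\delta\ge(\gamma-1)/(\gamma+1)$, which is automatic for $\gamma\le1$;
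\item[(b)] $\|\widehat h_n-h_0\|_2=O_P(\lambda^{1/2})$ if
$\delta\ge\gamma/(2+\gamma)$.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:prelim} and~\ref{app:rkhs} contain the complete proof.
Part~(a) is the conclusion printed in Theorem~4.1 of \citet{Kato2025}. Part~(b) is
the stronger conclusion reached at the end of the proof given there.

That statement leaves three conditions implicit. First, it does not specify
$\delta$. The result it adapts requires $\delta>\gamma/(2+\gamma)$
\citep[see][Remark~1]{Kanamori2009}, and both parts above cover this range.
Second, boundedness of the kernel enters through the sup-norm bounds in
Propositions~F.1 and~F.2 of \citet{Kato2025}. Third, the Lipschitz condition on
$\zeta^{-1}$ appears in Proposition~F.3 there, while the one on $\zeta$ is part of
the model in Section~4.1. Appendix~\ref{app:examples} shows that the printed
conclusion can fail for every $\delta$ excluded from~(a), and that it can fail
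without either of the other two conditions.

\subsection{Neural networks}
Suppose that $W$ takes values in $[0,1]^p$. Given $\beta,M>0$, put
$m_n=n^{p/(2(p+2\beta))}$. Let $\F_n$ consist of the fully connected ReLU networks
that are bounded by $M$ on $[0,1]^p$ and have width and depth
\[
\mathcal W=38(\lfloor\beta\rfloor+1)^2p^{\lfloor\beta\rfloor+1},\qquad
\mathcal D=21(\lfloor\beta\rfloor+1)^2\lceil m_n\log_2(8m_n)\rceil .
\]
Here $\widehat f_n$ minimizes $P_n\ell_f$ over $\F_n$, and again
$\widehat h_n=\zeta^{-1}\circ\widehat f_n$.

\begin{theorem}[Error bound for neural networks]\label{thm:nn}
Suppose that Assumptions~\ref{asm:overlap} and~\ref{asm:loss} hold, and that $f_0$
is the restriction of a $\beta$-H\"older function on $[0,1]^p$ with sup norm less
than $M$. Then there is a constant $C$, independent of $n\ge2$, such that
\[
\E\|\widehat h_n-h_0\|_2^2\le C\,n^{-2\beta/(p+2\beta)}\log^3n.
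\]
\end{theorem}

This is Theorem~4.2 of \citet{Kato2025}, read as a bound in expectation and with
its factors that do not depend on $n$ collected in $C$. No relation between $n$
and the pseudo-dimension is needed. The proof in Appendix~\ref{app:nn} combines
\eqref{eq:identity} with a standard offset argument of the kind used by
\citet{Liang2015}.

\subsection{Comparison with existing proofs}
The earlier arguments that we know fall into two groups. The first allows
nonconvex objectives and relies on a uniform local deviation inequality. This is
obtained by chaining and peeling \citep{vandeGeer2000}, or by Talagrand's
concentration inequality and a critical radius \citep{Bartlett2005}; see
\citet{vanderLaan2026} for a recent account. The second works with the spectrum of
the kernel and relies on the form of the loss. It covers quadratic losses
\citep{Caponnetto2007,Singh2021,Mourtada2022}, self-concordant losses
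\citep{Zellinger2023}, and convex regression losses \citep{Kalogridis2026}. These
results do not cover Theorem~\ref{thm:rkhs}, where $g'\circ\zeta^{-1}$ may be
nonlinear and the loss need not be convex in $f$. Our proof handles this case with
the second-moment calculations of the quadratic one.

The ingredients have the following origins. Lemma~\ref{lem:contraction} is the
contraction principle of \citet{Ledoux1991} in the form given by \citet{Meir2003},
preceded by a standard convexity step. Localizing by a negative quadratic term,
and completing the square for linear classes, come from the offset method of
\citet{Liang2015}; see also \citet{Vijaykumar2021} and \citet{Kanade2022}.
Lemma~\ref{lem:dimension} uses the classical volume bound of eigenvalues by entropy
numbers \citep{Carl1980}. Lemma~\ref{lem:sample} is a known covariance comparison.
For small $\lambda$ it is usually derived from matrix concentration
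\citep{Tropp2015}. We instead multiply independent projections, a device familiar
from the randomized Kaczmarz method \citep{Strohmer2009}. What we add is the
combination of these tools with \eqref{eq:identity}, which removes the need to
localize in either $\|\cdot\|_2$ or $\|\cdot\|_\F$.

\section{Conclusion}
This study derived the RKHS error bound for direct bias-correction term estimation
from a pointwise identity, a contraction, a volume comparison, and second moments.
The divergence and the link enter only through their curvature and Lipschitz
constants, so the nonconvexity of the objective causes no extra work beyond the
contraction step.

\appendix

\section{Preliminary}\label{app:prelim}
Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the
data.

\subsection{Contraction}
\begin{lemma}\label{lem:contraction}
Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le1$. Let
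$\psi,V_i,U_i$ be real functions on a set, with
$|V_i(s)-V_i(t)|\le|U_i(s)-U_i(t)|$ for all $s,t,i$. Then
\[
\E\sup_t\Bigl\{\psi(t)+\sum_iZ_iV_i(t)\Bigr\}
\le\E\sup_t\Bigl\{\psi(t)+\sum_i\sigma_iU_i(t)\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may replace one summand at a time, conditioning on the others and absorbing
them into $\psi$. So let $n=1$. On $[-1,1]$, the convex function
$\Phi(z)=\sup_t\{\psi(t)+zV(t)\}$ lies below its chord. Hence
\begin{align*}
2\,\E\Phi(Z)\le\Phi(1)+\Phi(-1)
&=\sup_{s,t}\{\psi(s)+\psi(t)+V(s)-V(t)\}\\
&\le\sup_{s,t}\{\psi(s)+\psi(t)+|U(s)-U(t)|\}.
\end{align*}
By symmetry in $s$ and $t$, the absolute value can be dropped. The last supremum
is then $2\,\E\sup_t\{\psi(t)+\sigma U(t)\}$.
\end{proof}

\subsection{Effective dimension}
Give $\F$ the equivalent inner product
$\langle u,v\rangle_\lambda=P(uv)+\lambda\langle u,v\rangle_\F$. Let $k_w$
represent evaluation at $w$, so that $u(w)=\langle u,k_w\rangle_\lambda$. Since
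$|u(w)|\le\kappa\|u\|_\F$, we have $\|k_w\|_\lambda^2\le\kappa^2/\lambda$. The
effective dimension is $\N=\E\|k_W\|_\lambda^2$.

\begin{lemma}\label{lem:dimension}
Under Assumption~\ref{asm:rkhs}, $\N=O(\lambda^{-\gamma/2})$.
\end{lemma}

\begin{proof}
A bracket of size $\varepsilon$ lies in a closed $L_2(P)$-ball of radius
$\varepsilon$. So, for some $A'$, at most $\exp(A'\varepsilon^{-\gamma})$ such
balls cover the unit ball of $\F$.\footnote{This is immediate when
$I=\|\cdot\|_\F$. For any other norm $I$, Baire's theorem shows that the closure
in $\F$ of some $\F_M$ has an interior point. This closure is convex and
symmetric, so it contains the unit ball once $M$ is enlarged. A finite cover of
$\F_M$ by closed $L_2(P)$-balls also covers its closure.}

The covariance operator of $\F$ has trace $\E K(W,W)\le\kappa^2$. Thus $\F$ has an
orthonormal basis $(\phi_j)$ that is also orthogonal in $L_2(P)$. List the nonzero
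values $s_j=\|\phi_j\|_2^2$ in decreasing order. The unit ball of $\F$ contains
the $L_2(P)$-ball of radius $\sqrt{s_j}$ in the span of $\phi_1,\dots,\phi_j$. By
projecting onto this span and comparing volumes, we see that a cover by balls of
radius $\sqrt{s_j}/2$ has at least $2^j$ members. Therefore
$j\log2\le A'(2/\sqrt{s_j})^\gamma$, that is, $s_j\le Cj^{-2/\gamma}$. Parseval's
identity for $\langle\cdot,\cdot\rangle_\lambda$ now gives
\[
\N=\sum_j\frac{\E\,\phi_j(W)^2}{\|\phi_j\|_\lambda^2}
=\sum_j\frac{s_j}{s_j+\lambda}
\le\int_0^\infty\min\Bigl\{1,\frac{Cx^{-2/\gamma}}{\lambda}\Bigr\}\,dx
=\frac{2}{2-\gamma}\Bigl(\frac C\lambda\Bigr)^{\gamma/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rkhs}}\label{app:rkhs}
The conditions of Theorem~\ref{thm:rkhs} are assumed throughout this section.

\subsection{Upper bound for the noise}
Put $G_d(f)=\frac1n\sum_i\xi_d(W_i)\,v_f(d,X_i)$. For $t>0$, define
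\[
R_t=\sup_{f\in\F}\bigl\{G_1(f)+G_0(f)-t\|f-f_0\|_\lambda^2\bigr\}.
\]
Taking $f=f_0$ shows that $R_t\ge0$.

\begin{lemma}\label{lem:noise}
We have $\E R_t\le L^2\N/(2t\eta^3n)$.
\end{lemma}

\begin{proof}
Fix $d$, and let $z_d=\frac{L}{n\eta}\sum_i\sigma_ik_{(d,X_i)}$. Conditionally on
$X_1,\dots,X_n$, apply Lemma~\ref{lem:contraction} with
\[
Z_i=\eta\,\xi_d(W_i),\qquad V_i(f)=\frac{v_f(d,X_i)}{n\eta},\qquad
U_i(f)=\frac{L\,(f-f_0)(d,X_i)}{n\eta}.
\]
Its hypothesis holds by \eqref{eq:pointwise}. Completing the square, we obtain
\begin{align*}
\E\sup_{f\in\F}\Bigl\{G_d(f)-\frac t2\|f-f_0\|_\lambda^2\Bigr\}
&\le\E\sup_{u\in\F}\Bigl\{\langle z_d,u\rangle_\lambda-\frac t2\|u\|_\lambda^2\Bigr\}\\
&=\frac{\E\|z_d\|_\lambda^2}{2t}
=\frac{L^2\,\E\|k_{(d,X)}\|_\lambda^2}{2t\eta^2n}.
\end{align*}
Now sum over $d$. Assumption~\ref{asm:overlap} gives
$\eta\sum_d\E\|k_{(d,X)}\|_\lambda^2\le\N$.
\end{proof}

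\subsection{Lower bound for the sample norm}
\begin{lemma}\label{lem:sample}
There is a constant $c_2>0$ such that, with probability tending to one,
\[
P_nu^2+\lambda\|u\|_\F^2\ge c_2\|u\|_\lambda^2\qquad\text{for all }u\in\F.
\]
\end{lemma}

\begin{proof}
All operators act on $(\F,\langle\cdot,\cdot\rangle_\lambda)$. The operator
$S=\E[k_W\otimes k_W]$ has quadratic form $\|u\|_2^2$, so $0\preceq S\preceq\Id$.
Its trace is $\N$. From $m$ observations, form
\[
T=\Id-S+\frac1m\sum_{i=1}^mk_{W_i}\otimes k_{W_i},\quad\text{so that}\quad
\langle u,Tu\rangle_\lambda=\frac1m\sum_{i=1}^mu(W_i)^2+\lambda\|u\|_\F^2 .
\]
Since $T-\Id$ is an average of independent centered terms,
\begin{equation}\label{eq:variance}
\E(T-\Id)^2\preceq\frac1m\E\bigl[\|k_W\|_\lambda^2\,k_W\otimes k_W\bigr]
\preceq\frac{\kappa^2}{m\lambda}\,S.
\end{equation}

\emph{The original range $\delta>\gamma/(2+\gamma)$.} Take $m=n$. The trace of
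\eqref{eq:variance} and Lemma~\ref{lem:dimension} give
$\E\|T-\Id\|_{\rm op}^2\le\kappa^2\N/(n\lambda)\to0$. By Markov's inequality, the
claim holds with $c_2=1/2$.

\emph{Extension to every $\delta>0$.} Take $q=\lceil1/\delta\rceil$ disjoint
blocks of $m=\lfloor n/q\rfloor$ observations, with operators $T_1,\dots,T_q$. Let
$\Pi_j$ be the spectral projection of $T_j$ for the interval $[0,1/2)$. Then
\[
\Pi_j\preceq4(T_j-\Id)^2,\qquad \Id-\Pi_j\preceq2T_j.
\]
By \eqref{eq:variance}, $\E\Pi_j\preceq\rho S\preceq\rho\,\Id$, where
$\rho=4\kappa^2/(m\lambda)=O(n^{-\delta})$. Put $Q=\Pi_q\cdots\Pi_1$. Integrating
out the independent factors of $Q^*Q=\Pi_1\cdots\Pi_q\cdots\Pi_1$ from the middle
gives $\E[Q^*Q]\preceq\rho^qS$. Hence
$\E\|Q\|_{\rm op}^2\le\rho^q\N=O(1/(n\lambda))\to0$, and $\|Q\|_{\rm op}\le1/2$
with probability tending to one. On this event, the telescoping identity
$\Id-Q=\sum_j\Pi_q\cdots\Pi_{j+1}(\Id-\Pi_j)$ yields
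\[
\tfrac12\|u\|_\lambda\le\|u-Qu\|_\lambda
\le\sum_{j=1}^q\|(\Id-\Pi_j)u\|_\lambda
\le\sum_{j=1}^q\sqrt{2\langle u,T_ju\rangle_\lambda}.
\]
For $n\ge q$ we have $n/m\le2q$, so
$\langle u,T_ju\rangle_\lambda\le2q(P_nu^2+\lambda\|u\|_\F^2)$. The claim holds
with $c_2=1/(16q^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rkhs}}
\begin{proof}
Let $u=\widehat f_n-f_0$. The objective at $\widehat f_n$ is at most its value at
$f_0$. By \eqref{eq:identity} and \eqref{eq:pointwise},
\[
c_1P_nu^2+\lambda\|\widehat f_n\|_\F^2
\le\lambda\|f_0\|_\F^2+G_1(\widehat f_n)+G_0(\widehat f_n).
\]
Since $\frac12\|u\|_\F^2\le\|\widehat f_n\|_\F^2+\|f_0\|_\F^2$, it follows that
\[
c_1P_nu^2+\frac\lambda2\|u\|_\F^2\le2\lambda\|f_0\|_\F^2+R_t+t\|u\|_\lambda^2 .
\]
Choose $t=\frac12c_2\min\{c_1,\frac12\}$. On the event of Lemma~\ref{lem:sample},
the left side is at least $2t\|u\|_\lambda^2$. On that event, therefore,
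\[
\|\widehat h_n-h_0\|_2^2\le\Lambda^2\|u\|_\lambda^2
\le\frac{\Lambda^2}{t}\bigl(2\lambda\|f_0\|_\F^2+R_t\bigr).
\]
Lemmas~\ref{lem:dimension} and~\ref{lem:noise} and Markov's inequality give
$R_t=O_P(\lambda^{-\gamma/2}/n)$, which proves \eqref{eq:main}. The condition
in~(a) implies $\lambda^{-(1+\gamma)/2}=O(n)$, and the condition in~(b) implies
$\lambda^{-(2+\gamma)/2}=O(n)$. Both parts follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:nn}}\label{app:nn}
Besides Sauer's lemma, we use two published facts about ReLU architectures with
$\omega$ weights.
\begin{enumerate}
\item[(N1)] With a threshold output, the VC dimension is $O(\omega^2)$
\citep[Theorem~8.7]{Anthony1999}. Adding one input shows that the pseudo-dimension
is also $O(\omega^2)$.
\item[(N2)] Fully connected networks of width $2p+10$ approximate any given
$\beta$-H\"older function uniformly on $[0,1]^p$ with error
$O((\omega^{-1}\log\omega)^{2\beta/p})$ \citep[Theorem~4.1]{Yarotsky2020}.
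\end{enumerate}

\begin{proof}
Constants below do not depend on $n$. At fixed width,
$\omega\asymp\mathcal D\asymp m_n\log n$. By (N1), the pseudo-dimension $V$ of
$\F_n$ is $O(m_n^2\log^2n)$. By (N2), some network $f^*$ of depth $\mathcal D$ and
width $2p+10\le\mathcal W$ satisfies
$\|f^*-f_0\|_\infty^2=O(n^{-2\beta/(p+2\beta)})$. For large $n$ it lies in $\F_n$,
because $\|f_0\|_\infty<M$. The error is bounded, so it suffices to treat such $n$.

Let $r_f=\ell_f-\ell_{f_0}$. For functions bounded by $M$, the loss is Lipschitz in
$(f(1,X),f(0,X))$. Hence $|r_f|\le C$, and $Pr_f^2\le C\|f-f_0\|_2^2$ by
Assumption~\ref{asm:overlap}. By \eqref{eq:identity} and
Assumption~\ref{asm:loss},
\[
Pr_f\asymp\|h_f-h_0\|_2^2\asymp\|f-f_0\|_2^2 .
\]
We can therefore fix $\tau>0$ so that $x_f=\tau r_f$ satisfies $|x_f|\le1/4$ and
$16Px_f^2\le Px_f$ on $\F_n$. The function $z_f=x_f-4x_f^2$ has $z_f^2\le4x_f^2$,
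so
\[
\tfrac12Px_f-P_nx_f\le P(z_f-z_f^2)-P_n(z_f+z_f^2).
\]
Take an independent copy $(W_i')$ of the sample, and put
$y_i(f)=z_f(W_i')-z_f(W_i)$. Then $y_i(f)^2/2\le z_f(W_i')^2+z_f(W_i)^2$. Jensen's
inequality and random swaps of $W_i$ with $W_i'$ give
\begin{equation}\label{eq:nn}
\E\sup_{f\in\F_n}\bigl\{\tfrac12Px_f-P_nx_f\bigr\}
\le\frac1n\,\E\sup_{f\in\F_n}\sum_i\bigl(\sigma_iy_i(f)-\tfrac12y_i(f)^2\bigr).
\end{equation}

Condition on both samples. Group the functions $f$ by the truth values of
$f(w)>j/n$, where $w$ ranges over the $4n$ points $(d,X_i)$ and $(d,X_i')$, and $j$
over the integers with $|j|\le Mn$. Sauer's lemma bounds the number of groups by
$(Cn^2)^V$. Within a group, the values at these points differ by at most $1/n$, so
the sums in \eqref{eq:nn} differ by at most $C$. For a fixed $f$, the exponential
of the sum has mean at most one, because $\cosh y\le e^{y^2/2}$. By Jensen's
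inequality, the expected maximum over one representative per group is at most
$V\log(Cn^2)$. Thus \eqref{eq:nn} is $O(V\log n/n)$.

Finally, $P_nx_{\widehat f_n}\le P_nx_{f^*}$, so
\[
\tfrac12\E\,Px_{\widehat f_n}\le Px_{f^*}+O(V\log n/n)
=O\bigl(n^{-2\beta/(p+2\beta)}\log^3n\bigr).\qedhere
\]
\end{proof}

\section{Necessity of the implicit conditions}\label{app:examples}
This section is not used in the proofs above. In each example, $X$ takes the value
$j\in\{1,2,\dots\}$ with probability $p_j$, $e_0=1/2$, and $g(t)=t^2$. Then
$h_0(d,j)=2(2d-1)$ and $\ell_h(W)=h(W)^2-2h(1,X)+2h(0,X)$. The link is the identity
in the first two examples.

\subsection{The range of $\delta$}
Let $\alpha=2/\gamma>1$, $p_j\propto j^{-\alpha}$, and $\lambda=n^{\delta-1}$. Let
$\F$ consist of the functions $f(d,j)=a(2d-1)+b_j$, with
$\|f\|_\F^2=a^2+\sum_jb_j^2$. Its kernel is bounded.

To check the entropy condition, fix an integer $m\ge1$. Put
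$\nu(x)=\min\{x^\alpha,x^{(\alpha-1)/2}\}$ and $t_j^2=\nu(j/m)/m$. For $f$ in the
unit ball, round $b_j$ toward zero to an integer multiple $l_jt_j$. The bracket
with endpoints $(l_j\pm1)t_j$ has squared size $4\sum_jp_jt_j^2=O(m^{-\alpha})$.
Since $\sum_j\nu(j/m)l_j^2\le m$, the number of sequences $(l_j)$ is at most
\[
\exp\Bigl(m+\sum_jH(j/m)\Bigr),\qquad
H(x)=\log\sum_{l\in\mathbb Z}e^{-\nu(x)l^2}.
\]
The function $H$ is decreasing and integrable on $(0,\infty)$, so this number is
$e^{O(m)}$. After also discretizing $a$, we get entropy $O(m)$ at radius
$O(m^{-1/\gamma})$. Hence Assumption~\ref{asm:rkhs} holds.

Let $N_j$ count the units with $X_i=j$, and let $Y_j$ be the sum of $2D_i-1$ over
them. Minimizing over $b_j$ gives $\widehat b_j=-\widehat aY_j/(N_j+n\lambda)$.
The remaining objective is $\theta a^2-4a$ with $0<\theta\le1+\lambda\le2$, so
$\widehat a\ge1$. The set $J=\{j:p_j\ge\lambda\}$ has size
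$|J|\asymp\lambda^{-\gamma/2}$. By the binomial Chernoff bound, with probability
tending to one, $np_j/2\le N_j\le2np_j$ for all $j\in J$. In that case
\[
\|\widehat h_n-h_0\|_2^2\ge\sum_{j\in J}p_j\widehat b_j^{\,2}
\ge\frac1{18n}\sum_{j\in J}\frac{Y_j^2}{N_j}.
\]
Given the covariates, the ratios $Y_j^2/N_j$ are independent, with mean one and
variance at most two. So the squared error exceeds $|J|/(36n)$ with probability
tending to one. The second term of \eqref{eq:main} is therefore attained, and the
squared error is not $O_P(\lambda^{1/2})$ when $\delta<(\gamma-1)/(\gamma+1)$.

\subsection{Boundedness of the kernel}
Let $p_j\propto2^{-j^2}$ and $\lambda=n^{-1/2}$. Let $\F$ consist of the functions
$f(d,j)=a(2d-1)+d\,b_j$, with $\|f\|_\F^2=a^2+\sum_j4^jp_jb_j^2$. On the unit ball,
$\sqrt{p_j}\,|b_j|\le2^{-j}$. The bracketing entropy is thus
$O(\log^2(1/\varepsilon))$, and the entropy condition holds for every $\gamma$.

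Take $n=\lfloor1/p_j\rfloor$ and let $j\to\infty$. With probability tending to
$1/(2e)$, exactly one unit has $X_i=j$, and that unit has $D_i=0$. On this event,
$b_j$ enters the objective only through $-2b_j/n+\lambda4^jp_jb_j^2$. Hence
$\widehat b_j\ge4^{-j}/\lambda$, and
\[
\|\widehat h_n-h_0\|_2^2\ge p_j\widehat b_j^{\,2}/4\ge16^{-j}/8 .
\]
This is of larger order than $\lambda^{1/2}\asymp2^{-j^2/4}$.

\subsection{The Lipschitz condition on $\zeta^{-1}$}
In the preceding example, use the squared norm $a^2+\sum_jb_j^2$ instead. The
kernel is now bounded, and the entropy condition still holds. Take the smooth
Lipschitz link $\zeta=\operatorname{arsinh}$. On the same event, $b_j$ enters the
objective only through $-2\sinh(a+b_j)/n+\lambda b_j^2$. This is unbounded below,
so the estimator does not exist.

\end{document}
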